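# On the Minimax Regret for Online Learning with Directed Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax regret of online learning with strongly observable directed feedback graphs. Let $K$ be the number of actions, $\alpha$ the independence number, and $T$ the time horizon. For undirected graphs, Eldowa, Esposito, Cesari, and Cesa-Bianchi proved the bound $\mathcal O\bigl(\sqrt{\alpha T(1+\ln(K/\alpha))}\bigr)$, which was later shown to be tight. We prove that for directed graphs and $T\ge K$ the rate is $\Theta\bigl(\sqrt{\alpha T}\,(1+\ln(K/\alpha))\bigr)$. The lower bound holds for a fixed and known graph, so directed feedback is strictly harder than undirected feedback. Both rates are special cases of one formula, valid for every horizon, that also involves the size of the largest acyclic induced subgraph. We also give a parameter-free algorithm for time-varying graphs, whose guarantee improves on the best known one even when all graphs are undirected.

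## 1 Introduction

In online learning with a feedback graph [10], playing an action reveals the losses of its out-neighbours in a graph over the $K$ actions. If the graph is strongly observable and has independence number $\alpha$, the regret after $T$ rounds is of order $\sqrt{\alpha T}$ up to logarithmic factors [1]. For undirected graphs, these factors are known. Write $L=2+\ln(K/\alpha)$. The main theorem of Eldowa et al. [5] bounds the regret by $6\sqrt{e\alpha TL}$, and Chen, He, and Zhang [3] proved a matching lower bound for disjoint unions of cliques.

For directed graphs, the best upper bounds we know of are $\mathcal O\bigl(\sqrt{\alpha T\ln K\ln(KT)}\bigr)$ [8], $\mathcal O\bigl(\sqrt{\alpha T\ln^3K}\bigr)$ [13], and the refinement $\mathcal O\bigl(\sqrt{\alpha TL}\,\ln K\bigr)$ sketched in [5, Appendix F]. The best lower bound is the undirected one. Both [13] and [5] leave the correct logarithmic factor as an open problem.

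This work closes the gap. Let $\mu$ bound the size of every acyclic induced subgraph. One can take $\mu=\alpha$ for undirected graphs and $\mu=K$ in general. We show that, for all $1\le\alpha\le\mu\le K$ and all $T$, the minimax regret over sequences of strongly observable graphs with these parameters is

$$
\Theta\Bigl(\min\bigl\{T,\sqrt{\alpha TLM}\bigr\}\Bigr),
\qquad\text{where}\qquad
M=\min\Bigl\{\frac{\mu}{\alpha},\;2L,\;5\ln\Bigl(e+\frac{T}{\alpha L}\Bigr)\Bigr\}. \tag{1}
$$

The upper bound (Theorem 1) is $6\sqrt{e\alpha TLM}$, and is achieved by FTRL with the Tsallis entropy. For undirected graphs, $M=1$ and we recover the main theorem of [5] with the same constant. For arbitrary directed graphs, $M\le 2L$ gives $\mathcal O(L\sqrt{\alpha T})$. The main step is a tail bound on the inverse observation probabilities, from which the variance term can be bounded by integration.

Next, we let the independence number $\alpha_t$ vary with time, unknown to the learner. In Theorem 2, we combine several Tsallis entropies with weights learned online. For undirected graphs, the resulting bound is never worse in order than the doubling-trick bound of [5], and it can be smaller by a factor of $\sqrt{\ln K}$. It is always within a factor $\mathcal O(\sqrt{\ln\ln K})$ of $\sqrt{\sum_t\alpha_t(1+\ln(K/\alpha_t))}$. Whether this last quantity is attainable was left open in [5, Section 4]. Theorem 3 shows that it is not, and that the extra factor is necessary.

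Finally, Theorem 4 proves the lower bound in (1). When $\mu=K$, it holds for a fixed union of $\alpha$ total orders. In particular, if playing action $i$ reveals the losses of the actions $j\ge i$, then the minimax regret for $T\ge K$ is $\Theta(\sqrt T\ln K)$. Every undirected strongly observable graph with the same independence number admits regret $\mathcal O(\sqrt{T\ln K})$.

### 1.1 Additional related work

The parameter $\mu$ comes from Alon et al. [2], who proved an $\mathcal O(\sqrt{\mu T\ln K})$ bound for graphs with self-loops. They also showed that total orders can make the variance term of exponential weights large [2, Fact 4]. That example limits one analysis, but does not bound the regret from below. Kocák and Carpentier [7] characterize the regret of each fixed graph with self-loops up to logarithmic factors. Zhang et al. [12] recently obtained first-order bounds for directed graphs, relying on the $\mathcal O(\alpha\ln(KT))$ variance bound of [8].

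Several of our tools are borrowed. The loss estimates and the shift used to analyze them are from [13], and tuning the Tsallis parameter to $K/\alpha$ is the idea of [5]. Our tail bound is a weighted Turán argument in the style of Motzkin and Straus [11]. Turán's theorem also underlies the directed variance bound of [2], and a tail bound for undirected graphs is used in [9]. The weight update in Section 4 is modelled on AdaHedge [4]. Keeping one set of parameters per scale appears in Exp3-DOM [2], and hybrid regularizers have been used with feedback graphs in [6].

In the lower bound, we compare a null environment with a mixture over the actions of a clique, as in [3]. Charging the learner for informative actions is also a known device [1, 7]. The new ingredient is a charge that acts on many scales at once and moves along the order over time.

## 2 Problem Setting

Let $V=[K]=\{1,\dots,K\}$ with $K\ge2$, and let $\Delta_K$ be the set of distributions over $V$. Before play, the environment fixes losses $\ell_t\colon V\to[0,1]$ and directed graphs $G_t$ on $V$, for $t\in[T]$. In round $t$, the learner draws an action $I_t$ and incurs $\ell_t(I_t)$. It then sees $G_t$, together with $\ell_t(i)$ for every $i$ such that $I_t\to i$ in $G_t$. The regret is

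$$
R_T=\mathbb E\Bigl[\sum_{t=1}^T\ell_t(I_t)\Bigr]-\min_{i\in V}\sum_{t=1}^T\ell_t(i).
$$

All graphs are assumed *strongly observable*: each node has a self-loop, or receives an arc from every other node. A graph is undirected if all its arcs are reciprocated.

The independence number $\alpha(G)$ is the largest size of a set with no arc between two distinct members. We denote by $\mu(G)$ the largest size of a set that induces no directed cycle of length two or more. Thus $\alpha(G)\le\mu(G)\le K$, and $\mu(G)=\alpha(G)$ if $G$ is undirected. We write $\alpha_t=\alpha(G_t)$ and $\mu_t=\mu(G_t)$.

We also use the notation $L(a)=2+\ln(K/a)$ for $a\in[1,K]$, $\ln_+x=\max\{0,\ln x\}$, and $p(U)=\sum_{i\in U}p(i)$.

## 3 FTRL with Tsallis Entropy for Directed Feedback Graphs

In this section, the learner knows bounds $\alpha\le\mu$ on the numbers $\alpha_t$ and $\mu_t$. For $b\in(0,1/2]$, define

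$$
\phi_b(x)=1-K^{-b}\sum_{i\in V}x(i)^{1-b}.
$$

This is the negative $q$-Tsallis entropy with $q=1-b$, shifted and rescaled to take values in $[0,1]$ on $\Delta_K$.

> **Algorithm 1** (FTRL with regularizers $\Psi_1,\Psi_2,\dots$). For $t=1,2,\dots$:
>
> 1. Compute $p_t=\arg\min_{p\in\Delta_K}\bigl\langle\sum_{s<t}\hat\ell_s,p\bigr\rangle+\Psi_t(p)$.
> 2. Draw $I_t\sim p_t$, and observe $G_t$ and the revealed losses.
> 3. Build the estimate $\hat\ell_t$ defined in (2).

Each $\Psi_t$ will be a nonzero, nonnegative combination of functions $\phi_b$, so $p_t$ has full support. Let $P_t(i)=\sum_{j\to i}p_t(j)$ be the probability of observing $\ell_t(i)$. Let $J_t$ be the set of nodes that have no self-loop in $G_t$ and satisfy $p_t(i)>1/2$, so that $|J_t|\le1$. We use the unbiased estimates of [13]:

$$
\hat\ell_t(i)=
\begin{cases}
\dfrac{\ell_t(i)}{P_t(i)}\,\mathbb I\{I_t\to i\} & \text{if } i\notin J_t,\\[2ex]
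1-\dfrac{1-\ell_t(i)}{P_t(i)}\,\mathbb I\{I_t\to i\} & \text{if } i\in J_t.
\end{cases} \tag{2}
$$

Given a graph $G$ and a distribution $p$ with full support, define

$$
N[i]=\{i\}\cup\{j:j\to i\},\qquad X(i)=\frac1{p(N[i])}\ge1 .
$$

We write $X_t$ for the function $X$ associated with $G_t$ and $p_t$. By Lemma 3 in Appendix A, the constant choice $\Psi_t=\lambda\phi_b$ guarantees

$$
R_T\le\lambda+7\sum_{t=1}^T\mathbb E[W_t],
\qquad
W_t=\sum_{i\in V}p_t(i)\min\bigl\{1,\theta X_t(i)^{1-b}\bigr\},
\qquad
\theta=\frac{K^b}{b\lambda}. \tag{3}
$$

In a directed graph, the mean of $X$ under $p$ can be of order $K$ even when $\alpha=1$ [2, Fact 4]. The tail of $X$, however, is always controlled by $\alpha$. Part (a) of the next lemma is due to [2], and we include its short proof.

**Lemma 1.** *For every directed graph $G$ and every $p\in\Delta_K$ with full support:*

*(a) $\sum_{i}p(i)X(i)\le\mu(G)$;*

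*(b) $p(X\ge x)\le 2\alpha(G)/x$ for all $x>0$.*

*Proof.* (a) Repeatedly pick a remaining node $v$ with the largest value $X(v)$, and delete all remaining nodes of $N[v]$. The values of $X$ are not recomputed. The nodes deleted in one step contribute at most $X(v)\,p(N[v])=1$ to the sum. No picked node has an arc to a node picked earlier. Hence the picked nodes induce no cycle of length two or more, and there are at most $\mu(G)$ steps. This argument applies to any positive weights $p$, normalized or not.

(b) Let $U=\{i:X(i)\ge x\}$, which we may assume to be nonempty. For $i\in U$, put

$$
D(i)=p\bigl(\{j\in U: j\in N[i]\text{ or }i\in N[j]\}\bigr).
$$

Apply (a) to the undirected graph on $U$ obtained by reciprocating all arcs. This gives $\sum_{i\in U}p(i)/D(i)\le\alpha(G)$. By symmetry between $i$ and $j$,

$$
\sum_{i\in U}p(i)D(i)\le2\sum_{i\in U}p(i)\,p(N[i])\le\frac{2p(U)}x .
$$

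The Cauchy–Schwarz inequality now yields $p(U)^2\le\alpha(G)\cdot2p(U)/x$. ∎

A tail of order $1/x$ bounds every moment of order less than one, which is what (3) requires. The resulting bound has the dependence $\alpha^q$ anticipated in [5, Appendix F].

**Lemma 2.** *Let $b\in(0,1/2]$ and $a>0$, and suppose that $p(X\ge x)\le2a/x$ for all $x>0$. Then*

$$
\sum_{i}p(i)X(i)^{1-b}\le\min\Bigl\{\mu(G)^{1-b},\;\frac{(2a)^{1-b}}b\Bigr\}. \tag{4}
$$

*Moreover, for all $\theta>0$ and $\sigma\ge\theta(2a)^{1-b}$,*

$$
\sum_ip(i)\min\bigl\{1,\theta X(i)^{1-b}\bigr\}\le\sigma\bigl(1+\ln_+(1/\sigma)\bigr). \tag{5}
$$

*Proof.* Let $q=1-b$. The first bound in (4) follows from Jensen's inequality and Lemma 1(a). For the second,

$$
\sum_ip(i)X(i)^q=\int_0^\infty p(X^q\ge s)\,ds\le\int_0^\infty\min\{1,2a\,s^{-1/q}\}\,ds=\frac{(2a)^q}{1-q}.
$$

Similarly, since $1/q>1$, the left-hand side of (5) is

$$
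\int_0^1p(\theta X^q\ge s)\,ds\le\int_0^1\min\{1,(\sigma/s)^{1/q}\}\,ds\le\int_0^1\min\{1,\sigma/s\}\,ds\le\sigma\bigl(1+\ln_+(1/\sigma)\bigr).
$$

∎

**Theorem 1.** *Let $1\le\alpha\le\mu\le K$, let $L=L(\alpha)$, and let $M$ be as in (1). Let $G_1,\dots,G_T$ be strongly observable directed graphs with $\alpha_t\le\alpha$ and $\mu_t\le\mu$. Algorithm 1 with $\Psi_t=\lambda\phi_{1/L}$ and $\lambda=3\sqrt{e\alpha TLM}$ satisfies*

$$
R_T\le6\sqrt{e\alpha TLM}.
$$

*In particular, taking $\mu=K$ gives $R_T\le6\sqrt{2e\alpha T}\,\bigl(2+\ln(K/\alpha)\bigr)$ with no assumption on $\mu_t$.*

*Proof.* Let $b=1/L$, $\theta=LK^b/\lambda$, and $\sigma=2e\alpha L/\lambda$. Since $(K/\mu)^b\le(K/\alpha)^b\le e$, we have

$$
\theta(2\alpha)^{1-b}\le\sigma
\qquad\text{and}\qquad
\theta\mu^{1-b}\le\frac\sigma2\cdot\frac\mu\alpha .
$$

By Lemma 1(b), we can apply Lemma 2 with $a=\alpha$, and obtain

$$
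W_t\le\frac\sigma2\min\Bigl\{\frac\mu\alpha,\;2L,\;2+\ln_+(\sigma^{-2})\Bigr\}.
$$

Let $r=T/(\alpha L)$ and $g=\ln(e+r)\ge1$. Then $\sigma^{-2}=\frac9{4e}rM\le5rg$, and so

$$
2+\ln_+(\sigma^{-2})\le2+\ln5+g+\ln g\le1+\ln 5+2g\le5g .
$$

Hence $W_t\le\sigma M/2$. By (3), $R_T\le\lambda+7e\alpha TLM/\lambda\le2\lambda$. ∎

The factor $M$ describes how the cost of orientation vanishes as the graph approaches an undirected one. Whenever $\mu=\mathcal O(\alpha)$, the bound has the same order as in the undirected case.

## 4 Adapting to Unknown Sequences of Graphs

We now assume no prior knowledge of the graphs or of the horizon. Theorem 1 suggests that the cost of round $t$ is

$$
\kappa_t=L(\alpha_t)\min\{\mu_t,\;\alpha_tL(\alpha_t)\},
$$

which equals $\alpha_tL(\alpha_t)$ if $G_t$ is undirected. The appropriate Tsallis parameter for that round is $b\approx1/L(\alpha_t)$, and it only matters up to a factor of two. We therefore define the *scale* of a number $a\in[1,K]$ as

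$$
\mathrm{sc}(a)=\lceil\log_2L(a)\rceil\in[H],\qquad\text{where } H=\lceil\log_2(2+\ln K)\rceil .
$$

Our guarantee is stated in terms of

$$
\Gamma_T=\sum_{k=1}^H\sqrt{\sum_{t\le T:\ \mathrm{sc}(\alpha_t)=k}\kappa_t}\;.
$$

The algorithm uses one Tsallis entropy per scale, all at the same time. A sum of regularizers is at least as curved as each summand, so each round can be analyzed with the summand that suits its graph. Only the weight of that summand is then increased.

> **Algorithm 2.** Let $b_j=2^{-j}$ for $j\in[H]$. Set $\lambda_{1,1}=1$, and $\lambda_{1,j}=0$ for $j>1$. For $t=1,2,\dots$:
>
> 1. Play one round of Algorithm 1 with $\Psi_t=\sum_j\lambda_{t,j}\phi_{b_j}$.
> 2. Compute $a_t=\max\bigl\{1,\ \frac12\max_iX_t(i)\,p_t\bigl(X_t\ge X_t(i)\bigr)\bigr\}$ and $j_t=\mathrm{sc}(a_t)$.
> 3. With $b=b_{j_t}$, compute $v_t=\frac{K^b}{b}\sum_ip_t(i)X_t(i)^{1-b}$ and $\delta_t=\min\{1,v_t/\lambda_{t,j_t}\}$, where $v_t/0=\infty$.
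> 4. Set $\lambda_{t+1,j}=\lambda_{t,j}+\delta_t\,\mathbb I\{j=j_t\}$ for all $j$.

The number $a_t$ stands in for $\alpha_t$. It is found in $\mathcal O(K^2)$ operations, and the algorithm never computes $\alpha_t$ or $\mu_t$.

**Theorem 2.** *For every sequence of strongly observable directed graphs and every $T$, Algorithm 2 satisfies*

$$
R_T\le400\,\Gamma_T\le400\sqrt{H\sum_{t=1}^T\kappa_t}\;.
$$

*Moreover, let $\bar\alpha=\frac1T\sum_t\alpha_t$. Then $\Gamma_T=\mathcal O\bigl(L(\bar\alpha)\sqrt{\bar\alpha T}\bigr)$ in general, and $\Gamma_T=\mathcal O\bigl(\sqrt{\bar\alpha TL(\bar\alpha)}\bigr)$ if all the graphs are undirected.*

The last expression is the bound of [5, Section 4], and $\Gamma_T$ can be of strictly smaller order. Suppose that $T/\sqrt K$ rounds have bandit feedback and the others have full information. Then $\Gamma_T=\mathcal O(K^{1/4}\sqrt T)$, whereas $\sqrt{\bar\alpha TL(\bar\alpha)}=\Theta(K^{1/4}\sqrt{T\ln K})$.

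The next result shows that the sum over scales in $\Gamma_T$ cannot be moved inside the square root.

**Theorem 3.** *Let $n\ge3$ and $K=2^{2^n+1}$. For $j=3,\dots,n$, let $\beta_j=K2^{-2^j}$. Divide time into consecutive phases $j=3,\dots,n$ of lengths $T_j\ge2^j\beta_j$. For every algorithm, there are losses and undirected graphs with all self-loops, with $\alpha_t=\beta_j$ throughout phase $j$, such that $R_T\ge\Gamma_T/32$. For $T_j=K^2/(2^j\beta_j)$, this gives*

$$
R_T\ge\frac1{32}\sqrt{\frac{n-2}2\sum_{t=1}^T\alpha_tL(\alpha_t)},\qquad\text{where } n=\Theta(\ln\ln K).
$$

Here the algorithm may know all the independence numbers in advance, but sees $G_t$ only after playing. Both theorems are proved in Appendix B.

## 5 A Matching Lower Bound via Moving Tolls

Partition $V$ into $\alpha$ *chains*, each of size $\lfloor K/\alpha\rfloor$ or $\lceil K/\alpha\rceil$. Let $G^\circ_{K,\alpha}$ be the graph in which $i\to j$ exactly when $i$ and $j$ are in the same chain and $i\le j$. It has all self-loops and independence number $\alpha$.

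**Theorem 4.** *Let $K\ge2$, $1\le\alpha\le\mu\le K$, and $T\ge1$ be integers. Let $L=L(\alpha)$, and let $M$ be as in (1). There are graphs $G_1,\dots,G_T$, each containing $G^\circ_{K,\alpha}$ and satisfying $\alpha_t=\alpha$ and $\mu_t\le\mu$, with the following property. For every algorithm, even one that knows these graphs in advance, some loss sequence forces*

$$
R_T\ge10^{-5}\min\bigl\{T,\sqrt{\alpha TLM}\bigr\}.
$$

Together with Theorem 1 and the trivial bound $R_T\le T$, this proves (1). It also settles the case of a fixed graph.

**Corollary 1.** *For every $T$, the minimax regret of the fixed and known graph $G^\circ_{K,\alpha}$ is given by (1) with $\mu=K$. For $T\ge K$, it is*

$$
\Theta\bigl(\sqrt{\alpha T}\,(1+\ln(K/\alpha))\bigr).
$$

*Up to a universal constant, no strongly observable graph with $K$ nodes and independence number $\alpha$ has larger minimax regret.*

*Proof.* An algorithm for $G^\circ_{K,\alpha}$ can be run on the graphs of Theorem 4 by discarding the extra observations, so the lower bound applies to it. The upper bounds follow from Theorem 1. If $T\ge K$, then $T/\alpha\ge K/\alpha=e^{L-2}$. Hence $M=\Theta(L)$ and $L\sqrt{\alpha T}=\mathcal O(T)$. ∎

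We describe the construction here and analyze it in Appendix C. Let $Q=\lfloor K/\alpha\rfloor$ and $r=T/(\alpha L)$, and set

$$
h=\Bigl\lfloor\max\bigl\{1,\min\{\mu/\alpha,\ \log_4Q,\ \log_4r\}\bigr\}\Bigr\rfloor,\qquad
n=2^h-1,\qquad m=\lfloor Q/n\rfloor,\qquad\tau=\lfloor T/n\rfloor. \tag{6}
$$

Then $n\le\sqrt Q$ and $n\le T$, so $m,\tau\ge1$. Cut each chain into $n$ consecutive *blocks*, with indices $1,\dots,n$ and with at least $m$ actions each. Divide the first $n\tau$ rounds into $n$ phases of length $\tau$.

During phase $s$, an action in a block of index $k$ has *level*

$$
\bigl\lfloor\log_2\max\{1,k-s+1\}\bigr\rfloor\in\{0,\dots,h-1\}.
$$

In $G_t$, we put $i\to j$ exactly when $i$ and $j$ are in the same chain and the level of $i$ is at most that of $j$. An action $i$ of level $l$ carries the *toll* $w_t(i)=\varepsilon2^{-l}$, where $\varepsilon\in(0,1/4]$ is chosen later. After round $n\tau$, all losses are zero and the last graph is repeated.

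Levels are nondecreasing along a chain, so $G_t$ contains $G^\circ_{K,\alpha}$ and $\alpha_t=\alpha$. Two actions with the same chain and level form a cycle of length two, so $\mu_t\le\alpha h\le\mu$.

The losses are Bernoulli with mean $\frac12+w_t(i)$, except for one hidden action, whose mean is $\frac12-w_t(i)$. If the hidden action is in a block of index $k$, all losses become zero after phase $k$.

Informally, the low levels sweep along each chain, and a typical action passes through all $h$ of them. It spends $2^l$ phases at level $l$, so the hidden action gains about $\varepsilon\tau$ per level and $A=\varepsilon\tau h$ in total. The information obtained in a round is at most of order $\varepsilon$ times the toll paid. A learner with small regret can afford a total toll of order $A$, which buys information of order $\varepsilon A/(\alpha 2^h)$ per block. Detecting the hidden action in a block takes information of order $\ln(1+m)$. Equating the two gives $A^2\approx\alpha Th\ln(1+m)$, which is of order $\alpha TLM$.

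## 6 Conclusions and Future Work

We have determined the worst-case regret of strongly observable feedback graphs for all values of $K$, $\alpha$, $\mu$, and $T$. For long horizons, orientation costs a factor of order $\sqrt{1+\ln(K/\alpha)}$ over the undirected rate of [5], even when the graph is fixed. We have also given a parameter-free algorithm, and shown that the costs of different scales of the independence number can add up.

Two questions remain. For intermediate values of $\mu$, our lower bound uses graphs that change over time, and we do not know whether fixed graphs allow a better dependence on $\mu$. Our rates are also worst-case over a class of graphs, and we do not characterize the regret of each individual graph up to constants.

## Appendix A: Auxiliary Results

The first lemma is the standard FTRL analysis, with the variance term truncated coordinate by coordinate. The losses and graphs are fixed, and $\mathbb E_t$ denotes expectation given $I_1,\dots,I_{t-1}$.

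**Lemma 3.** *Run Algorithm 1 with $\Psi_t=\sum_j\lambda_{t,j}\phi_{b_j}$, a finite sum with $b_j\in(0,1/2]$. Suppose that the weights are nonnegative, not all zero, and nondecreasing in $t$. Let $j_t$ be any index, and suppose that $j_t$ and the weights $\lambda_{t,j}$ are determined by $I_1,\dots,I_{t-1}$ and the fixed losses and graphs. Then*

$$
R_T\le\mathbb E\Bigl[\sum_j\lambda_{T,j}+7\sum_{t=1}^TW_t\Bigr],
$$

*where $W_t$ is defined as in (3) with $b=b_{j_t}$ and $\lambda=\lambda_{t,j_t}$, and $W_t=1$ if $\lambda_{t,j_t}=0$.*

*Proof.* If $J_t=\{u\}$, let $z_t=1-\hat\ell_t(u)\ge0$. Otherwise, let $z_t=0$. The shifted estimates $y_t(i)=\hat\ell_t(i)+z_t$ are nonnegative and produce the same iterates as $\hat\ell_t$. Let $e^*$ be the point mass on a best action. By unbiasedness,

$$
R_T=\mathbb E\sum_t\langle p_t-e^*,y_t\rangle .
$$

For the analysis, set $\Psi_{T+1}=\Psi_T$. Let $\Phi_t(p)=\langle\sum_{s<t}y_s,p\rangle+\Psi_t(p)$, and let $D_t$ be the Bregman divergence of $\Psi_t$. Since $\Psi_{t+1}\ge\Psi_t$ on $\Delta_K$ and $p_t$ minimizes $\Phi_t$,

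$$
\Phi_{t+1}(p_{t+1})\ge\Phi_t(p_t)+D_t(p_{t+1},p_t)+\langle y_t,p_{t+1}\rangle .
$$

Sum over $t$, and use $\Phi_1(p_1)\ge0$, $\Phi_{T+1}(p_{T+1})\le\Phi_{T+1}(e^*)$, and $\phi_b\le1$. This gives

$$
\sum_t\langle p_t-e^*,y_t\rangle\le\sum_j\lambda_{T,j}+\sum_tS_t,
\qquad S_t=\langle p_t-p_{t+1},y_t\rangle-D_t(p_{t+1},p_t).
$$

It remains to show that $\mathbb E_tS_t\le7W_t$. Write $b=b_{j_t}$ and $\lambda=\lambda_{t,j_t}$, and note that $\mathbb E_tz_t\le1$. If $\lambda=0$, then $\mathbb E_tS_t\le\mathbb E_t\langle p_t,y_t\rangle\le2$, as required.

Otherwise, let $\theta=K^b/(b\lambda)$. The divergence $D_t$ is at least that of $\lambda\phi_b$, which is a sum of nonnegative terms, one per coordinate. Let $d=p_t(i)-p_{t+1}(i)$. If $d\le0$, coordinate $i$ contributes at most zero to $S_t$. Suppose that $d>0$. On $(0,p_t(i)]$, the second derivative of $\lambda\phi_b$ in coordinate $i$ is at least $p_t(i)^{-1-b}/(2\theta)$. The contribution is therefore at most

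$$
d\,y_t(i)-\frac{d^2}{4\theta p_t(i)^{1+b}}\le f_i(y_t(i)),
\qquad\text{where } f_i(y)=p_t(i)\min\{y,\ \theta p_t(i)^by^2\}.
$$

Thus $S_t\le\sum_if_i(y_t(i))$.

For $y,z\ge0$, we have $f_i(y+z)\le2f_i(y)+2f_i(z)$. Indeed, if both arguments are in the quadratic range, use $(y+z)^2\le2y^2+2z^2$. If not, use $y+z\le2\max\{y,z\}$.

For $i\notin J_t$, we have $\mathbb E_t\hat\ell_t(i)\le1$ and $\mathbb E_t\hat\ell_t(i)^2\le1/P_t(i)$, so

$$
\mathbb E_tf_i(\hat\ell_t(i))\le p_t(i)\min\{1,\ \theta p_t(i)^b/P_t(i)\}.
$$

If $i$ has a self-loop, then $p_t(i)\le P_t(i)=1/X_t(i)$. If it does not, then $X_t(i)=1$ and $P_t(i)=1-p_t(i)\ge1/2$. In both cases $p_t(i)^b/P_t(i)\le2X_t(i)^{1-b}$, and hence

$$
\sum_{i\notin J_t}\mathbb E_tf_i(\hat\ell_t(i))\le2W_t .
$$

This settles the case $J_t=\emptyset$. If $J_t=\{u\}$, then $y_t(u)=1$ and $\mathbb E_tz_t^2\le1/(1-p_t(u))$. Both $f_u(1)$ and $\sum_{i\ne u}\mathbb E_tf_i(z_t)$ are then at most $\min\{1,\theta\}$, which is at most $W_t$ because $X_t\ge1$. Altogether, $\mathbb E_tS_t\le4W_t+2W_t+W_t$. ∎

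The second lemma will bound the second moments of stopped likelihood ratios.

**Lemma 4.** *Let $\xi_1,\dots,\xi_T$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le1+c_t$, where $c_t\ge0$ is $\mathcal F_{t-1}$-measurable and $\sum_tc_t\le c$ almost surely. Then $\mathbb E\prod_t\xi_t^2\le e^c$.*

*Proof.* The process $\prod_{s\le t}\xi_s^2e^{-c_s}$ is a nonnegative supermartingale that starts at $1$. ∎

## Appendix B: Proofs of Section 4

### Proof of Theorem 2

We first record a property of scales. If $\mathrm{sc}(a')=j\ge\mathrm{sc}(a)+2$, then $\ln(a/a')=L(a')-L(a)>2^{j-1}-2^{j-2}$. Hence

$$
a'\le a\exp(-2^{j-2}). \tag{7}
$$

In Lemma 3, we have $W_t\le\delta_t$ and $\sum_j\lambda_{T,j}\le1+\sum_t\delta_t$. Therefore

$$
R_T\le1+8\,\mathbb E\sum_t\delta_t .
$$

We bound $\sum_t\delta_t$ on every trajectory. Let $\mathcal S$ be any set of rounds with a common value $j_t=j$. For $t\in\mathcal S$, let $u_t=\sum_{s\in\mathcal S,\,s<t}\delta_s\le\lambda_{t,j}$. Since $u_t\delta_t\le v_t$ and $\delta_t\le1\le v_t$, we get $(u_t+\delta_t)^2-u_t^2\le3v_t$. Summing over $\mathcal S$ gives

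$$
\sum_{t\in\mathcal S}\delta_t\le\sqrt{3\sum_{t\in\mathcal S}v_t}\;. \tag{8}
$$

Next, we bound $v_t$. The function $x\mapsto x\,p_t(X_t\ge x)$ is maximized at a value of $X_t$, so $p_t(X_t\ge x)\le2a_t/x$ for all $x>0$. Also, $a_t\le\alpha_t$ by Lemma 1(b).

Let $j=j_t$ and $k=\mathrm{sc}(\alpha_t)$, so that $j\ge k$. Since $b_j\le1/L(a_t)$, we have $(K/\mu_t)^{b_j}\le(K/a_t)^{b_j}\le e$. Inequality (4) then gives

$$
v_t\le e\,2^j\min\{\mu_t,\ 2^{j+1}a_t\}.
$$

If $j\le k+1$, then $2^j\le4L(\alpha_t)$, and so $v_t\le32e\,\kappa_t$. If $j\ge k+2$, then (7) and $\kappa_t\ge2\alpha_t$ give $v_t\le e\,4^j\exp(-2^{j-2})\,\kappa_t$.

Now apply (8) to the rounds associated with each pair $(k,j)$. Since $\sum_{j\ge3}2^j\exp(-2^{j-3})<5.8$,

$$
\sum_t\delta_t\le\sqrt{3e}\,\bigl(2\sqrt{32}+5.8\bigr)\,\Gamma_T\le49\,\Gamma_T .
$$

As $\Gamma_T\ge1$, we conclude that $R_T\le400\,\Gamma_T$. The bound $\Gamma_T\le\sqrt{H\sum_t\kappa_t}$ is the Cauchy–Schwarz inequality.

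For the last claims, note that $\kappa_t\le\alpha_tL(\alpha_t)^\nu$, with $\nu=2$ in general and $\nu=1$ for undirected graphs. Let $\bar k=\mathrm{sc}(\bar\alpha)$.

- For $k\le\bar k+1$, the $k$-th term of $\Gamma_T$ is at most $\sqrt{2^{\nu k}\bar\alpha T}$. These terms sum to $\mathcal O\bigl(\sqrt{L(\bar\alpha)^\nu\bar\alpha T}\bigr)$.
- For $k\ge\bar k+2$, (7) bounds the $k$-th term by $2^k\exp(-2^{k-3})\sqrt{\bar\alpha T}$. These terms sum to at most $5.8\sqrt{\bar\alpha T}$. ∎

### Proof of Theorem 3

Let $m_j=2^{2^j}=K/\beta_j$. For $j\ge3$, we have $L(\beta_j)=2+\ln m_j\in(2^{j-1},2^j]$ and $L(\beta_j)\le2\ln m_j$. In particular, $\Gamma_T=\sum_j\sqrt{\beta_jT_jL(\beta_j)}$. Set

$$
\varepsilon_j=\sqrt{\frac{\beta_j\ln m_j}{32\,T_j}}<\frac14 .
$$

In each round of phase $j$, draw $G_t$ independently as a uniformly random partition of $V$ into $\beta_j$ cliques of size $m_j$, with self-loops. Under $\mathbb P_0$, the losses are independent Bernoulli variables with mean $1/2$, independent of the graphs. The law $\mathbb P_i$ differs only in that action $i$ has mean $1/2-\varepsilon_j$ in phase $j$. Let $\mathcal F_t$ be generated by the learner's random seed and by the losses and graphs of the first $t$ rounds. Then $I_t$ is $\mathcal F_{t-1}$-measurable.

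Say that $i$ *overflows* in a round of phase $j$ if its number of plays in that phase, counting the current round, exceeds $T_j/\beta_j$. Let $\mathcal E_{i,j}$ be the event that the first overflow of $i$ occurs in phase $j$. At most $\beta_j$ actions overflow in phase $j$, so

$$
\frac1K\sum_i\mathbb P_0(\mathcal E_{i,j})\le\frac1{m_j}.
$$

Let $\Lambda_{i,j}$ be the product of the likelihood ratios, of $\mathbb P_i$ to $\mathbb P_0$, of the observed losses of $i$. The product runs over the rounds of phases $3,\dots,j$ that strictly precede the first overflow of $i$. An overflow in round $t$ is determined by the seed and the observations before round $t$. Hence $\mathbb P_i(\mathcal E_{i,j})=\mathbb E_0[\Lambda_{i,j}\mathbb I\{\mathcal E_{i,j}\}]$.

Consider one of these rounds, in phase $k$. Given $\mathcal F_{t-1}$, action $i$ is observed with probability at most $\mathbb I\{I_t=i\}+1/\beta_k$. The factor of that round thus has conditional second moment at most $1+4\varepsilon_k^2(\mathbb I\{I_t=i\}+1/\beta_k)$. By Lemma 4,

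$$
\ln\mathbb E_0\Lambda_{i,j}^2\le\sum_{k=3}^j\frac{8\varepsilon_k^2T_k}{\beta_k}=\frac14\sum_{k=3}^j\ln m_k\le\frac12\ln m_j .
$$

The Cauchy–Schwarz and Jensen inequalities give $\frac1K\sum_i\mathbb P_i(\mathcal E_{i,j})\le m_j^{1/4}m_j^{-1/2}=m_j^{-1/4}$. Moreover, $\sum_{j\ge3}m_j^{-1/4}<1/2$.

Now draw $i$ uniformly and generate the game from $\mathbb P_i$. With probability at least $1/2$, action $i$ never overflows. Since $\beta_j\ge2$, it is then played in at most half of the rounds of each phase. Each round of phase $j$ with $I_t\ne i$ has expected regret $\varepsilon_j$ against $i$. The expected regret is therefore at least

$$
\frac14\sum_j\varepsilon_jT_j\ge\frac{\Gamma_T}{32},
$$

and some realization of the losses and graphs forces at least this value.

Finally, the choice $T_j=K^2/(2^j\beta_j)$ is an integer, and it is admissible because $2^j\beta_j\le K$. For this choice, each of the $n-2$ numbers $\beta_jT_jL(\beta_j)$ lies in $(K^2/2,K^2]$, which gives the last claim. ∎

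## Appendix C: Proof of the Lower Bound

We prove Theorem 4 in five parts, using the graphs, blocks, and tolls of Section 5.

### I. The environments

Fix an algorithm, and let $R$ be its largest regret over binary loss sequences. Under any distribution over such sequences, its expected regret against any fixed action is at most $R$. Set

$$
\zeta=\frac1{22}\ln\Bigl(1+\frac m{256}\Bigr),\qquad
\varepsilon=\min\Bigl\{\frac14,\ \frac18\sqrt{\frac{\alpha2^h\zeta}{\tau h}}\Bigr\},\qquad
A=\varepsilon\tau h .
$$

Parts I–IV show that $R\ge A/8$. We may therefore assume that $R\le A$.

For a block $B$ of index $k$, let $T_B=k\tau$, and let $w_t(B)$ be the common toll of its actions. Define

$$
A_B=\sum_{t\le T_B}w_t(B)=\varepsilon\tau\sum_{d=1}^k2^{-\lfloor\log_2d\rfloor}.
$$

If $k=n$, then $A_B=A$. Call $B$ *late* if $k\ge2^{h-1}$. There are $\alpha2^{h-1}$ late blocks, and each satisfies $A_B\ge\varepsilon\tau(h-1+2^{1-h})\ge A/2$. In each block $B$, fix a set $C_B$ of exactly $m$ actions.

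Under $\mathbb P_0$, the losses $\ell_t(j)$ with $t\le n\tau$ are independent Bernoulli variables with means $1/2+w_t(j)$. For $i\in C_B$, the law $\mathbb P_i$ differs in two ways. For $t\le T_B$, the mean of $\ell_t(i)$ is $1/2-w_t(i)$. For $t>T_B$, all losses are zero.

Let $\mathcal F_t$ be generated by the learner's random seed and $\ell_1,\dots,\ell_t$, so that $I_t$ is $\mathcal F_{t-1}$-measurable.

### II. Bounding the information by the toll

Write $I_t\to B$ if $I_t$ observes the actions of $B$ in $G_t$. It observes either all of them or none. Define

$$
Z_B=\sum_{t\le T_B}w_t(B)^2\,\mathbb I\{I_t\to B\}.
$$

Consider a round $t$ of phase $s$. The blocks with $T_B\ge t$ are those of index $k\ge s$, and each chain has at most $2^{l'}$ of them at level $l'$. Hence, if $I_t$ has level $l$,

$$
\sum_{B:\,T_B\ge t}w_t(B)^2\,\mathbb I\{I_t\to B\}\le\sum_{l'\ge l}2^{l'}\varepsilon^24^{-l'}\le2\varepsilon\,w_t(I_t).
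$$

Under $\mathbb P_0$, comparing the learner with an action in a block of index $n$ gives $\mathbb E_0\sum_{t\le n\tau}w_t(I_t)\le A+R\le2A$. Therefore $\sum_B\mathbb E_0Z_B\le4\varepsilon A$. By Markov's inequality and the choice of $\varepsilon$,

$$
\frac1{\alpha2^{h-1}}\sum_{B\text{ late}}\mathbb P_0(Z_B>\zeta)\le\frac{8\varepsilon^2\tau h}{\alpha2^h\zeta}\le\frac18 . \tag{9}
$$

### III. The regret on a single block

Fix a late block $B$, and let $\mathcal E=\{Z_B\le\zeta\}$. For $i\in C_B$, put

$$
F_i=\frac1{A_B}\sum_{t\le T_B}w_t(B)\,\mathbb I\{I_t=i\},\qquad F_B=\sum_{i\in C_B}F_i\le1 .
$$

Under $\mathbb P_i$, each round $t\le T_B$ with $I_t\ne i$ has expected regret $w_t(I_t)+w_t(B)\ge w_t(B)$ against $i$. All other rounds contribute zero. Thus

$$
R\ge A_B\,\mathbb E_i[1-F_i]\ge\frac A2\,\mathbb E_i\bigl[(1-F_i)\,\mathbb I\{\mathcal E\}\bigr]. \tag{10}
$$

Call a round $t\le T_B$ *counted* if $I_t\to B$ and the partial sum of $Z_B$ through round $t$ is at most $\zeta$. This event is $\mathcal F_{t-1}$-measurable. In a counted round, let $\xi_t(i)$ be the likelihood ratio of $\mathrm{Ber}(1/2-w_t(B))$ to $\mathrm{Ber}(1/2+w_t(B))$, evaluated at $\ell_t(i)$. In any other round, let $\xi_t(i)=1$. Define $\Lambda_i=\prod_{t\le T_B}\xi_t(i)$.

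On $\mathcal E$, every round $t\le T_B$ in which $B$ is observed is counted. On this event, $\Lambda_i$ is therefore the likelihood ratio of the learner's history through round $T_B$. Since $F_i$ and $\mathcal E$ are determined by that history,

$$
\mathbb E_i\bigl[(1-F_i)\,\mathbb I\{\mathcal E\}\bigr]=\mathbb E_0\bigl[\Lambda_i(1-F_i)\,\mathbb I\{\mathcal E\}\bigr]. \tag{11}
$$

Under $\mathbb P_0$ and given $\mathcal F_{t-1}$, the variables $\xi_t(i)$, $i\in C_B$, are independent with mean one. Hence $\mathbb E_0\Lambda_i=1$, and $\mathbb E_0[\Lambda_i\Lambda_j]=1$ for $i\ne j$. In a counted round, with $w=w_t(B)\le1/4$,

$$
\mathbb E_0[\xi_t(i)^2\mid\mathcal F_{t-1}]=1+\frac{4w^2}{1/4-w^2}\le1+22w^2 .
$$

The values $w^2$ of the counted rounds sum to at most $\zeta$. Lemma 4 then gives $\mathbb E_0\Lambda_i^2\le e^{22\zeta}=1+m/256$.

So the variables $\Lambda_i-1$ are centred and uncorrelated, with variance at most $m/256$. It follows that

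$$
\mathbb E_0\Bigl|\frac1m\sum_{i\in C_B}(\Lambda_i-1)\Bigr|\le\frac1{16}.
$$

Since $\sum_{i\in C_B}F_i^2\le1$, the Cauchy–Schwarz inequality also gives

$$
\mathbb E_0\Bigl|\frac1m\sum_{i\in C_B}F_i(\Lambda_i-1)\Bigr|\le\frac1m\,\mathbb E_0\sqrt{\sum_{i\in C_B}(\Lambda_i-1)^2}\le\frac1{16}.
$$

Now write $\Lambda_i(1-F_i)=(1-F_i)+(\Lambda_i-1)-F_i(\Lambda_i-1)$. Combining (10) with (11) and averaging over $i\in C_B$, we obtain

$$
R\ge\frac A2\Bigl(1-\mathbb P_0(Z_B>\zeta)-\frac{\mathbb E_0F_B}m-\frac18\Bigr). \tag{12}
$$

### IV. Averaging over the blocks

We claim that the average of $F_B/m$ over the late blocks is at most $1/2$. This is immediate if $m\ge2$.

Suppose that $m=1$. If $h\ge2$, we would have $Q\ge16$ and $m\ge\lfloor\sqrt Q\rfloor\ge4$. So $h=1$ and $Q=1$, which forces $\alpha\ge2$. There are then $\alpha$ blocks, all of them late, and $F_B$ is the fraction of rounds in which the action of $C_B$ is played. Hence $\sum_BF_B\le1$, and the claim follows.

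Averaging (12) over the late blocks and using (9), we conclude that

$$
R\ge\frac A2\Bigl(1-\frac18-\frac12-\frac18\Bigr)=\frac A8 .
$$

### V. Evaluating the bound

Since $n\le T$, we have $\tau\ge T/(2n)\ge T2^{-h-1}$. The definition of $\varepsilon$ gives

$$
R\ge\frac A8\ge\frac1{64}\min\Bigl\{\frac{Th}{2^h},\ \sqrt{\frac{\alpha Th\zeta}2}\Bigr\}. \tag{13}
$$

We compare $\zeta$ with $L$. From $m\ge\lfloor\sqrt Q\rfloor$, we get $(1+m)^2\ge Q+1>K/\alpha$. As $m\ge1$, this implies $L\le(2/\ln2+2)\ln(1+m)\le5\ln(1+m)$. By concavity, $\ln(1+m/256)\ge\frac1{256}\ln(1+m)$. Hence $\zeta\ge L/28160$.

We compare $h$ with $M$. From $L\le2+\ln(2Q)$ and $\ln(e+r)\le\ln(e+1)+\ln_+r$, we get

$$
2L\le14\max\{1,\log_4Q\},\qquad5\ln(e+r)\le14\max\{1,\log_4r\}.
$$

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, definition (6) yields $h\ge M/28$.

The second term of the minimum in (13) is therefore at least $\sqrt{\alpha TLM}/1256$. If $h=1$, the first term equals $T/2$. If $h\ge2$, then $2^h\le\sqrt r$, and the first term is at least $h\sqrt{\alpha TL}\ge\sqrt{\alpha TLM/28}$. In every case,

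$$
R\ge10^{-5}\min\bigl\{T,\sqrt{\alpha TLM}\bigr\}.
$$

∎
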